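\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\bf OPTIMAL FINITE RANGE CORRECTIONS ON THE\\
SPIN-GLASS--FERROMAGNET BOUNDARY OF DERRIDA-TYPE MODELS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}
\medskip
We consider the Gaussian multispin Hamiltonians obtained by redistributing the
couplings of Derrida's model so that its $N$ spins, placed on a line, interact
at distance at most $K$. The ferromagnetic coupling is set at the boundary
between the spin-glass and ferromagnetic phases. For large $K$ and $N\ge K^3$,
the least correction to $\E\ln Z$ per spin, over all these Hamiltonians and all
temperatures, is $1/(K+2\log_2K)+O(K^{-2})$. A chain of random energy models
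attains it at the Nishimori temperature, whereas independent blocks give order
$K^{-1/2}$.

At any fixed temperature below the critical one, the mean-field expansion of the
Gibbs weight of the ferromagnetic state, including its logarithmic term, can be
kept with range $(1+\varepsilon)\sqrt{2N\log_2N}$. It cannot be kept with range
$(1-\varepsilon)\sqrt{2N\log_2N}$.

\section*{1. Introduction.}

Derrida's random energy model (REM) \cite{De} with a ferromagnetic coupling
$J_0$ describes the decoding of an optimal code \cite{So}. Its phase boundary
$J_0=\sqrt{\ln2}$, at inverse temperatures $B\ge B_c=2\sqrt{\ln2}$, corresponds
to transmission at capacity. Hakobyan, Sahakyan and Daj \cite{HSD} found that on
this boundary the free energy $\E\ln Z$ has a correction $B/(2\sqrt{\pi N})$ per
spin. They also found that the magnetization $m$ differs from $1/2$ by a term of
size $\ln N/(2B_c\sqrt{\pi N})$. Here, as in their calculation and in
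\cite{Sa}, $m$ is the mean Gibbs weight of the ferromagnetic configuration. It
is the probability of decoding the whole message correctly.

In that model $N$ is both the size of the system and the range of the
interaction. We separate the two, and ask how far each formula can be improved
by the best Hamiltonian of the form (\ref{H}) with range $K$.

For the free energy, independent REM blocks give a correction of order
$K^{-1/2}$ per spin. Sections 2 and 3 show that for large $K$ and $N\ge K^3$ the
minimum over Hamiltonians and temperatures is
\[
\frac1K-\frac{2\log_2K}{K^2}+O(K^{-2}).
\]
They also give the minimum throughout the window $J_0^2-\ln2=O(1/K)$. The same
formula is the least equivocation per bit of trellis codes with $2^{K+1}$
states, linear or not, on the Gaussian channel with unrestricted bandwidth and
fixed energy per step. For the magnetization at fixed $B>B_c$, Section 4 shows
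that the range needed to keep the logarithmic term has a sharp threshold at
$\sqrt{2N\log_2N}$.

Without a restriction on the range, the best success probability is known to
this order from Polyanskiy, Poor and Verd\'u \cite{PPV}. Our example is a
Gaussian version of the random time-varying trellis code. Viterbi \cite{Vi}
gave upper and lower bounds on the error exponent of trellis codes at a fixed
rate below capacity (see \cite{Me} for later work). These exponents vanish at
capacity. Chains of REMs without a ferromagnetic term were studied in
\cite{CFP,FPR}.

The mechanism behind the order $1/K$ is that of the random field Ising chain
with a large coupling $J$. Its domains were described in \cite{FLM}. Its free
energy correction has the form $\kappa_1/(2J+\kappa_2)$, with no logarithm (see
\cite{GG} and the account in \cite{CGH}). We borrow the description of domains
by a forward and a backward reflected walk from Collin, Giacomin and Hu
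\cite{CGH}. What we add is a lower bound valid for every Hamiltonian of the
class, the matching logarithmic term, and the threshold for the range.

\section*{2. Lower bound for the correction to the free energy.}

Let $\sigma\in\{\pm1\}^N$ and $\sigma_A=\prod_{i\in A}\sigma_i$. Our
Hamiltonians are
\begin{equation}\label{H}
H(\sigma)=-\sum_{A\subset\{1,\dots,N\}}\bigl(J_0w_A+J_A\sqrt{w_A}\bigr)\sigma_A,
\qquad w_A\ge0,\quad\sum_Aw_A=N.
\end{equation}
Here $J_0>0$, the weights $w_A$ are nonrandom, and the $J_A$ are independent
centered Gaussians of variance $1/2$. The model of \cite{HSD} has equal weights
on the sets of size $p$. We say that $H$ has {\em range} $K$ if $w_A=0$ whenever
$A$ contains two points at distance greater than $K$. Write $+$ for the
configuration with all spins $+1$, and put
\begin{equation}
Z=\sum_\sigma e^{-BH(\sigma)},\qquad \bar Z=Ze^{BH(+)},
\end{equation}
\begin{equation}
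\Delta(B)=\frac1N\E\ln Z-BJ_0=\frac1N\E\ln\bar Z,\qquad m(B)=\E\frac1{\bar Z}.
\end{equation}
We also use the notation
\begin{equation}
\mu=J_0^2-\ln2,\quad V=2J_0^2,\quad K_*=K+2\log_2K,\quad
\Phi=\frac{\mu}{e^{\mu K_*}-1},
\end{equation}
with $\Phi=1/K_*$ when $\mu=0$. For the estimates in Sections 2 and 3 and in the
appendices, we fix $x_0>0$ and assume
\begin{equation}\label{ass}
K\ge K_0(x_0),\qquad N\ge K^3,\qquad|\mu|\le x_0/K.
\end{equation}
There the constants $C$, and those implied by $O(\cdot)$, depend only on $x_0$.

\medskip\noindent{\bf Passage to a code.}
A {\em trellis code} is given by fixed integers
$0=n_0\le n_1\le\dots\le n_N=N$ and the following encoder. The message $\tau$ is
uniform on $\{\pm1\}^N$, and the initial state $z_0$ is fixed. At step
$t=1,\dots,N$ the encoder reads the bits $\tau_{(n_{t-1},n_t]}$. From these and
$z_{t-1}$ it computes, by any rule depending on $t$, a state $z_t$ and a vector
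$x_t$. The state takes at most $2^{K+1}$ values. The vector has any fixed finite
dimension, and $|x_t|^2=V$. The receiver sees $Y_t=x_t+\zeta_t$, where the
$\zeta_t$ are independent standard Gaussian vectors. The {\em equivocation} is
the conditional entropy $\Ent(\tau|Y)$, in nats.

Every Hamiltonian of range $K$ gives such a code. List its terms in increasing
order of $\max A$, with the empty set first. A term may be split into
independent terms with the same $A$ and the same total weight, without changing
the law of $H$. So we can cut the list into $N$ consecutive groups of weight
$1$. For $t<N$ let $n_t$ be the largest index in the first $t$ groups, or $0$ if
there is none. Set
\begin{equation}\label{code}
x_t(\tau)=\bigl(\sqrt{Vw_A}\,\tau_A\bigr)_{A\in\text{group }t},\qquad
z_t=(\tau_i)_{n_t-K\le i\le n_t}.
\end{equation}
The sets in group $t$ lie in $[n_{t-1}-K,n_t]$, as required.

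Let $Q_B(\sigma|Y)$ be the probability distribution proportional to
$\exp\bigl(\frac B{2J_0}\sum_tx_t(\sigma)\cdot Y_t\bigr)$. When $\tau=+$, the
exponent is $-BH(\sigma)$ with $J_A=\zeta_A/\sqrt2$. The gauge transformation
$\sigma_i\to\sigma_i\tau_i$ then shows that $Q_B(\tau|Y)$ has the law of
$1/\bar Z$. At the Nishimori temperature $B=2J_0$, the distribution $Q_B$ is the
posterior \cite{Ni}. Since relative entropy is nonnegative,
\begin{equation}\label{gibbs}
N\Delta(B)=-\E\ln Q_B(\tau|Y)\ge\Ent(\tau|Y)=N\Delta(2J_0).
\end{equation}
It is therefore enough to bound the equivocation of an arbitrary trellis code.

\medskip\noindent{\bf Information lost on one interval.}
Put $\xi_t=\mu+x_t\cdot\zeta_t$. These variables are independent
$\mathcal N(\mu,V)$. We extend them independently to all $t\in\mathbb Z$, and
define the walk $S$ by $S_0=0$ and $S_t-S_{t-1}=\xi_t$. Given $x_t$, the density
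of $Y_t$ with respect to the standard Gaussian measure is
\begin{equation}\label{dens}
\exp(x_t\cdot Y_t-V/2)=2e^{\xi_t}.
\end{equation}

Below, conditional probabilities and densities are evaluated at the realized
values. Define
\[
\Lambda_t=-\ln P(\tau_{\le n_t}\,|\,z_t,Y_{\le t}),\qquad
U_t=-\ln P(z_t\,|\,Y_{\le t}).
\]
Then $\Lambda_0=0$ and $\E\Lambda_N\le\Ent(\tau|Y)$. Let $R_{s,t}$ be the density
of $Y_{(s,t]}$ given $z_s$, again with respect to the standard Gaussian measure.
Put $D_s=\max_{s\le t\le N}(-\ln R_{s,t})$.

Given $z_s$, the pair $(\tau_{\le n_s},Y_{\le s})$ is independent of the later
bits and outputs. So for $s<t$ the chain rule gives
\[
\Lambda_t-\Lambda_s=-\ln P(z_s,\tau_{(n_s,n_t]}\,|\,z_t,Y_{\le t})\ge0 .
\]
The state $z_t$ is a function of $z_s$ and $\tau_{(n_s,n_t]}$. By this fact,
Bayes' formula and (\ref{dens}), the last probability equals
\[
e^{U_t}P(z_s,\tau_{(n_s,n_t]}\,|\,Y_{\le t})
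\le e^{U_t}P(\tau_{(n_s,n_t]}\,|\,z_s,Y_{\le t})
=e^{U_t}\,\frac{2^{-(n_t-n_s)}\,2^{t-s}e^{S_t-S_s}}{R_{s,t}} .
\]
With $a_t=(n_t-t)\ln2$ we get
\begin{equation}\label{loss}
\Lambda_t-\Lambda_s\ge S_s-S_t+a_t-a_s-D_s-U_t .
\end{equation}
This holds for all $s<t$ at once, so we may choose the intervals after seeing
the whole walk.

Conditionally on $(\tau_{\le n_s},Y_{\le s})$, the process $1/R_{s,t}$,
$t\ge s$, is a positive martingale in the filtration of the outputs, and it
starts at $1$. The maximal inequality gives
$\P(D_s>u\,|\,\xi_{\le s})\le e^{-u}$. Counting states gives
$\P(U_t>(K+1)\ln2+u)\le e^{-u}$, and $U_t$ is independent of $\xi_{>t}$. Set
\[
c=(K+1)\ln2+2\ln K,\quad \hat D_s=(D_s-\ln K)_+,\quad
\hat U_t=(U_t-(K+1)\ln2-\ln K)_+ .
\]
Then
\begin{equation}\label{tails}
D_s+U_t\le c+\hat D_s+\hat U_t,\qquad
\E[\hat D_s\,|\,\xi_{\le s}]\le\frac1K,\qquad
\E[\hat U_t\,|\,\xi_{>t}]\le\frac1K .
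\end{equation}

\medskip\noindent{\bf Choice of the intervals.}
Write $[y]=\min(c,\max(0,y))$. Consider the forward and backward reflected walks
\begin{equation}\label{W}
W_t=[W_{t-1}-\xi_t],\qquad W'_{t-1}=[W'_t+\xi_t],\qquad t\in\mathbb Z .
\end{equation}
A step with $|\xi_t|>c$ erases their memory. So each recursion has almost surely
a unique solution in $[0,c]$, and this solution is stationary. The variable
$W_t$ is a function of $\xi_{\le t}$, and $W'_t$ is a function of $\xi_{>t}$.
Denote the overflows of $W$ by $l_t=(W_{t-1}-\xi_t-c)_+$ and
$r_t=(\xi_t-W_{t-1})_+$. Then
\begin{equation}\label{balance}
S_s-S_t=W_t-W_s+\sum_{s<i\le t}(l_i-r_i).
\end{equation}
In Appendix A we prove that
\begin{equation}\label{quoted}
\lambda:=\E l_t=\Phi+O(K^{-2}),\qquad
\P(W_t=0)\le\frac CK,\qquad\P(W'_t=c)\le\frac CK .
\end{equation}

Let $\chi_t=1$ if the first visit of $W$ to $\{0,c\}$ at or after time $t$ is at
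$c$, and let $\chi_t=0$ otherwise. On a maximal run $(s,t]$ of ones we have
$W_s=0$, $W_t=c$, and $r_i=0$ for $s<i\le t$. Every $i$ with $l_i>0$ belongs to
such a run.

The right end of a run also satisfies $W'_t=c$. Indeed, the first visit $q>t$ of
$W$ to $\{0,c\}$ is at $0$. Hence $S_i\ge S_t$ for $t\le i<q$, and
$S_q-S_t\ge c$. Iterating $W'_{i-1}\ge\min(c,W'_i+\xi_i)$ gives
\[
W'_t\ge\min\Bigl(\min_{t\le i<q}(c+S_i-S_t),\;W'_q+S_q-S_t\Bigr)\ge c .
\]

Let $F$ be the family of nonempty intersections of the runs with $(0,N]$. At
most two runs are cut, so (\ref{balance}) gives
\begin{equation}\label{s1}
\sum_{(s,t]\in F}(S_s-S_t-c)\ge\sum_{i=1}^Nl_i-4c .
\end{equation}
The schedule $n_t$ drops out on average, because $\chi$ is stationary and
$a_0=a_N=0$:
\begin{equation}\label{s2}
\E\sum_{(s,t]\in F}(a_t-a_s)=\sum_{i=1}^N\P(\chi_i=1)(a_i-a_{i-1})=0 .
\end{equation}
Finally, the event $\{W_s=0\}$ depends only on $\xi_{\le s}$, and $\{W'_t=c\}$
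only on $\xi_{>t}$. By (\ref{tails}) and (\ref{quoted}),
\begin{equation}\label{s3}
\E\sum_{(s,t]\in F}(\hat D_s+\hat U_t)
\le\frac2K+\frac1K\sum_{i=1}^{N-1}\bigl(\P(W_i=0)+\P(W'_i=c)\bigr)
\le\frac{CN}{K^2}.
\end{equation}
Since $\Lambda$ is nondecreasing, $\Lambda_N\ge\sum_F(\Lambda_t-\Lambda_s)$.
Inserting (\ref{loss}), (\ref{tails}) and (\ref{s1})--(\ref{s3}) gives
$\Ent(\tau|Y)\ge N\lambda-4c-CN/K^2$. As $c\le CN/K^2$, we have proved the
following.

\begin{theorem}
Assume (\ref{ass}). Every trellis code as defined above has
$\Ent(\tau|Y)/N\ge\Phi-CK^{-2}$. Every Hamiltonian (\ref{H}) of range $K$
satisfies, at every $B>0$,
\[
\Delta(B)\ge\Phi-CK^{-2}.
\]
\end{theorem}

\section*{3. A chain which attains the bound.}

Let $k=\lfloor K/2\rfloor$, and call $I_t=[t-k,t+k]\cap[1,N]$ the $t$-th
{\em window}. We put an independent REM on each window:
\begin{equation}\label{chain}
H(\sigma)=\sum_{t=1}^NE_t(\sigma_{I_t}).
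\end{equation}
Here $\sigma_{I_t}$ denotes the pattern of spins in the window. All the energies
are independent Gaussians of variance $1/2$. The mean is $-J_0$ for the all-plus
pattern and $0$ for every other pattern. Comparing means and covariances shows
that (\ref{chain}) has the law of (\ref{H}) with
$w_A=\sum_{t:A\subset I_t}2^{-|I_t|}$. So it has range $K$.

Put $\ell_t(\sigma)=-2J_0E_t(\sigma_{I_t})-J_0^2-\ln2$ and $\xi_t=\ell_t(+)$.
The $\xi_t$ are again independent $\mathcal N(\mu,V)$, and $S$ again denotes
their walk. With $b=B/(2J_0)$,
\begin{equation}\label{Zbar}
\bar Z=\sum_\sigma e^{bX_\sigma},\qquad X_\sigma=\sum_t(\ell_t(\sigma)-\xi_t).
\end{equation}
Call a window {\em wrong} for $\sigma$ if it contains a minus spin. On a wrong
window $\ell_t(\sigma)$ is $\mathcal N(\mu-V,V)$ and independent of $\xi$. Hence
for every function $f\ge0$,
\begin{equation}\label{tilt}
\E\bigl[e^{\ell_t(\sigma)}f(\ell_t(\sigma))\bigr]=\tfrac12\,\E f(\xi_t).
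\end{equation}
By (\ref{Zbar}) we have $\Delta(B)\le b\,\Delta(2J_0)$ for $b\ge1$. So we take
$b=1$.

For this section only, we add the windows with $-k<t\le0$ and $N<t\le N+k$.
There are now $T=N+2k$ windows. The added part of each $X_\sigma$ has mean at
least $-2kV$. By Jensen's inequality, the addition lowers $\E\ln\bar Z$ by at
most $2kV$. It is thus enough to bound $\E\ln\bar Z$ for the extended chain.

A {\em droplet} on $(s,t]$ is a configuration whose wrong windows are exactly
those in $(s,t]$. Its minus spins lie in $(s+k,t-k]$, so there are at most
$2^{t-s-2k}$ such droplets. Every configuration is a product of droplets, one on
each maximal run of its wrong windows.

Averaging directly over the droplet energies would miss the logarithmic term.
To obtain it we penalize large partial sums at both ends of a droplet, as in the
barrier estimates for branching processes \cite{Br}. For a droplet $\sigma$ on
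$(s,t]$, let $h=\lfloor(t-s)/2\rfloor$ and
\[
M^+(\sigma)=\max_{0\le j\le h}\sum_{s<i\le s+j}\ell_i(\sigma),\qquad
M^-(\sigma)=\max_{0\le j\le h}\sum_{t-j<i\le t}\ell_i(\sigma).
\]
Let $\alpha_s$ be the largest $M^+$ among droplets with left end $s$. Let
$\beta_t$ be the largest $M^-$ among droplets with right end $t$. An empty
maximum is $0$. These variables are independent of $\xi$.

The first $j$ windows of a droplet with left end $s$ are determined by $j$
spins. By (\ref{tilt}), for each of these at most $2^j$ choices, the partial sum
first exceeds $u\ge0$ at step $j$ with probability at most
$2^{-j}e^{-u}\,\P(S\text{ first exceeds }u\text{ at step }j)$. We sum over the
choices and over $j$, and argue in the same way at the right end:
\begin{equation}\label{ab}
\P(\alpha_s>u)\le e^{-u},\qquad\P(\beta_t>u)\le e^{-u}.
\end{equation}

Define
\[
Z_{s,t}=\sum_{\text{droplets }\sigma\text{ on }(s,t]}
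\exp\Bigl(\sum_{s<i\le t}\ell_i(\sigma)-M^+(\sigma)-M^-(\sigma)\Bigr).
\]
The two maxima involve disjoint sets of windows. By (\ref{tilt}) and estimate
(\ref{A3}) of Appendix A,
\begin{equation}\label{mean}
\E Z_{s,t}\le2^{-2k}\bigl(\E e^{-\max_{0\le j\le h}S_j}\bigr)^2
\le C2^{-K}\Bigl(\frac1{t-s}+\frac1{K^2}\Bigr)\le e^{-c+\rho(t-s)} .
\end{equation}
Here $\rho(n)=\max(0,\ln(K^2/n))$, and now $c=K\ln2+2\ln K-C_1$ with a large
constant $C_1$.

Let $F$ run over all families of disjoint nonempty intervals of windows,
including the empty family. Put
\[
G(F)=\sum_{(s,t]\in F}\bigl(S_s-S_t-c+\rho(t-s)\bigr),\qquad
\Pi(F)=\prod_{(s,t]\in F}Z_{s,t}\,e^{c-\rho(t-s)} .
\]
The factors of $\Pi(F)$ are independent of each other and of $\xi$. So
(\ref{mean}) gives $\E[\Pi(F)\,|\,\xi]\le1$. The decomposition into droplets
gives
\[
\bar Z\le\sum_Fe^{G(F)+\sum_F(\alpha_s+\beta_t)}\Pi(F)
\le\Bigl(\max_Fe^{G(F)/2+\sum_F(\alpha_s+\beta_t)}\Bigr)\sum_Fe^{G(F)/2}\Pi(F).
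\]
We take logarithms and apply Jensen's inequality to the last sum, conditionally
on $\xi$:
\begin{equation}\label{split}
\E\ln\bar Z\le\frac12\,\E\max_F\Bigl[G(F)+\sum_F(2\alpha_s+2\beta_t)\Bigr]
+\E\ln\sum_Fe^{G(F)/2}.
\end{equation}

The second term can be brought to the form of the first by the perturbation
bound of \cite{HJ}. Let $L$ be a logistic variable, so that
$\P(L>u)=1/(1+e^u)$. Then $\ln(e^y+e^{y'})=\E\max(y,y'+L)$. By induction on $d$,
every $g:\{0,1\}^d\to[-\infty,\infty)$ satisfies
\[
\ln\sum_ve^{g(v)}\le\E\max_v\Bigl(g(v)+\sum_iL_iv_i\Bigr),
\]
where the $L_i$ are independent copies of $L$. A family $F$ is determined by the
indicators of its left ends and of its right ends. So with fresh independent
logistic variables $L_s,L'_t$,
\begin{equation}\label{logi}
\E\ln\sum_Fe^{G(F)/2}\le\frac12\,\E\max_F\Bigl[G(F)+\sum_F(2L_s+2L'_t)\Bigr].
\end{equation}

The end weights in (\ref{split}) and (\ref{logi}) are independent of $\xi$. Each
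exceeds $u\ge0$ with probability at most $e^{-u/2}$. Appendix B shows that each
of the two expected maxima is then at most $T(\Phi+CK^{-2})$. For the original
chain we obtain
\[
N\Delta(2J_0)\le T(\Phi+CK^{-2})+2kV .
\]
Since $N\ge K^3$, this and Theorem 1 prove the following.

\begin{theorem}
Assume (\ref{ass}). The chain (\ref{chain}) satisfies
\[
\Delta(2J_0)=\Phi+O(K^{-2}),\qquad
\Delta(B)\le\frac B{2J_0}\bigl(\Phi+CK^{-2}\bigr)\quad\text{for }B\ge2J_0 .
\]
So the least equivocation per bit of the trellis codes of Section 2 is
$\Phi+O(K^{-2})$. On the boundary $J_0=\sqrt{\ln2}$,
\begin{equation}
\inf_{H\text{ of range }K}\ \inf_{B>0}\ \Delta(B)=\frac1{K+2\log_2K}+O(K^{-2}).
\end{equation}
\end{theorem}

At a fixed $B>B_c$ on the boundary, these theorems show that the least
correction has order $1/K$. They identify its constant only at $B=B_c$.

\section*{4. The range needed for the magnetization.}

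We now drop (\ref{ass}). Let $J_0=\sqrt{\ln2}$, so that $\mu=0$ and $V=2\ln2$.
Fix $B\in(B_c,\infty]$, where $m(\infty)$ is the limit of $m(B)$. Let
$N\to\infty$ and $K=K(N)$. Constants may now depend on $B$. Put
$u=\frac12\ln N$. Since $S_N$ is $\mathcal N(0,VN)$,
\begin{equation}\label{m0}
\P(S_N>-u)=m_0+O(N^{-1/2}),\qquad m_0=\frac12+\frac{\ln N}{2B_c\sqrt{\pi N}} .
\end{equation}

\medskip\noindent{\bf An arbitrary Hamiltonian of range $K$.}
We use the code (\ref{code}). The quantity $m(B)$ is the probability that a
sample $\hat\tau$ from $Q_B(\cdot|Y)$ equals $\tau$.

Suppose that the spins of a set $\mathcal I$ enter $x_t$ only for
$t\in\mathcal T$. The change of measure argument of \cite{VH} gives
\begin{equation}\label{vh}
\P\Bigl(\hat\tau=\tau,\ \sum_{t\in\mathcal T}\xi_t\le
(|\mathcal I|-|\mathcal T|)\ln2-u\Bigr)\le e^{-u}.
\end{equation}
To check this, condition on the other spins and the other outputs. By
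(\ref{dens}), on this event the density of $(Y_t)_{t\in\mathcal T}$ is at most
$2^{|\mathcal I|}e^{-u}$. Each value of the spins in $\mathcal I$ has prior
probability $2^{-|\mathcal I|}$. For each output, the probabilities that the
decoder returns these values sum to at most $1$. This proves (\ref{vh}).

Let $h=\lfloor N/2\rfloor$. The spins with $i<n_h-K$ enter only the first $h$
steps. The spins with $i>n_h$ enter only the remaining steps. So the probability
of correct decoding together with any one of the three events
\[
S_N\le-u,\qquad S_h\le(n_h-h-K-1)\ln2-u,\qquad S_N-S_h\le(h-n_h)\ln2-u
\]
is at most $N^{-1/2}$. Put $d=\frac12(K+1)\ln2+u$. The last two thresholds add
up to $-2d$, so one of them is at least $-d$. Let $g$ be the corresponding
variable, $S_h$ or $S_N-S_h$. Then
\begin{equation}\label{up}
m(B)\le m_0+O(N^{-1/2})-\P(S_N>0,\ g\le-d).
\end{equation}
Write $g=\kappa S_N+g'$, where $0\le\kappa\le1$ and $g'$ is a centered Gaussian
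independent of $S_N$. Its variance is $Vh(N-h)/N\sim VN/4$. Therefore
\begin{equation}\label{half}
\P(S_N>0,\ g\le-d)\ge\P(0<S_N<\sqrt N)\,\P(g'\le-d-\sqrt N).
\end{equation}
If $K=O(\sqrt N)$, the right side is bounded away from $0$. If
$K/\sqrt N\to\infty$, it equals $2^{-(1+o(1))K^2/(4N)}$.

\medskip\noindent{\bf The chain.}
Take (\ref{chain}) with its original $N$ windows, and let $K/\sqrt N\to\infty$.
Now $b=B/B_c>1$. The bounds below are uniform for large $b$, so they also cover
$B=\infty$. From $1-1/\bar Z\le\min(1,\bar Z-1)$ and Jensen's inequality,
\begin{equation}\label{rcu}
1-m(B)\le\E\min\Bigl(1,\ \sum_{\sigma\ne+}
\E\bigl[\min(1,e^{bX_\sigma})\,\big|\,\xi\bigr]\Bigr).
\end{equation}

First consider the configurations for which all windows are wrong. There are at
most $2^N$ of them. By (\ref{tilt}), they contribute to the inner sum at most
\[
\frac1{\sqrt{2\pi VN}}\int_{-\infty}^{\infty}
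e^{-y}\min\bigl(1,e^{b(y-S_N)}\bigr)\,dy
\le\frac b{b-1}\,e^{-S_N-u}.
\]

For the other configurations we use $\min(1,e^{bX_\sigma})\le e^{X_\sigma}$. A
maximal run $(s,t]\ne(0,N]$ of wrong windows has $\nu\in\{1,2\}$ ends outside
$\{0,N\}$. Each such end forces $k$ spins to be $+1$, so the run has at most
$2^{t-s-\nu k}$ spin patterns. By (\ref{tilt}), these configurations contribute
at most $e^\Xi-1$, where
\[
\Xi=\sum_{(s,t]\ne(0,N]}2^{-\nu k}e^{S_s-S_t}.
\]
Consider the bridge $\tilde S_t=S_t-tS_N/N$, which vanishes at $0$ and $N$. Put
$y=k\ln2-4\ln N$. If $S_N\ge-\ln N$ and $\max_t|\tilde S_t|\le y$, then every
term of $\Xi$ is at most $N^{-3}$, and so $\Xi\le1/N$. The reflection formula
for the Brownian bridge gives
\[
\P\bigl(\max_t|\tilde S_t|>y\bigr)\le2e^{-2y^2/(VN)}=2^{-(1+o(1))K^2/(4N)}.
\]
If $S_N<-\ln N$, the bound $\frac b{b-1}e^{-S_N-u}$ already exceeds $1$. Hence
(\ref{rcu}) yields
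\[
1-m(B)\le\E\min\Bigl(1,\frac b{b-1}e^{-S_N-u}\Bigr)+\frac2N
+2^{-(1+o(1))K^2/(4N)}.
\]
The density of $S_N$ is $O(N^{-1/2})$. So the expectation is
$\P(S_N\le-u)+O(N^{-1/2})$, and
\begin{equation}\label{down}
m(B)\ge m_0-O(N^{-1/2})-2^{-(1+o(1))K^2/(4N)}.
\end{equation}

The quantity $2^{-K^2/(4N)}$ equals $N^{-1/2}$ exactly when $K^2=2N\log_2N$.
Comparing (\ref{up}) and (\ref{half}) with (\ref{down}) gives our last result.

\begin{theorem}
Let $J_0=\sqrt{\ln2}$, and fix $B\in(B_c,\infty]$ and $\varepsilon\in(0,1)$. Let
$m^*$ be the supremum of $m(B)$ over the Hamiltonians (\ref{H}) of range
$K=K(N)$. Put $K_c=\sqrt{2N\log_2N}$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $K\ge(1+\varepsilon)K_c$, then
\[
m^*=\frac12+\frac{\ln N}{2B_c\sqrt{\pi N}}+O(N^{-1/2}).
\]
\item[(ii)] If $K\le(1-\varepsilon)K_c$ and $K/\sqrt N\to\infty$, then
\[
m^*=\frac12-2^{-(1+o(1))K^2/(4N)}.
\]
\item[(iii)] If $K=O(\sqrt N)$, then $\limsup m^*<1/2$.
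\end{enumerate}
The chain (\ref{chain}) attains the expansions in (i) and (ii).
\end{theorem}

For $K\ge2N$ the chain is the REM itself. So the logarithmic term of the REM has
a plus sign, in agreement with \cite{PPV}; it is printed with a minus sign in
\cite{HSD}. For $K=\lceil(1+\varepsilon)K_c\rceil$ the chain has the same
expansion, and the Viterbi algorithm finds its ground state from the tables
$E_t$ in $2^{O(\sqrt{N\ln N})}$ operations. Theorem 3 concerns the weight of the
ferromagnetic configuration. We make no claim about the largest possible mean
spin.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

Here we estimate the walks (\ref{W}) for any $c=K\ln2+2\ln K+O(1)$. After time
reversal, $c-W'$ obeys the same recursion as $W$. So $c-W'_t$ has the law of
$W_t$, and $l'_t=(-W'_t-\xi_t)_+$ has the law of $l_t$.

\medskip\noindent{\bf The mean overflow.}
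Stationarity and (\ref{balance}) give $\E r_t=\lambda+\mu$. Given $W_{t-1}$, we
have $l_t=(-\xi_t-y)_+$ for some $y\ge0$. The ratio of the conditional means of
$l_t^2e^{l_t}$ and of $l_t$ is the mean of $ve^v$ under the density proportional
to $v\exp(-(v+y+\mu)^2/(2V))$ on $v>0$. Increasing $y$ multiplies this density
by a decreasing function of $v$, so the ratio is largest at $y=0$. The same
argument applies to $r_t$. Thus
\begin{equation}\label{A0}
\E\,l_t^2e^{l_t}\le C\lambda,\qquad\E\,r_t^2e^{r_t}\le C(\lambda+\mu).
\end{equation}

Let $\mu\ne0$ and $\theta=2\mu/V$, so that $\E e^{-\theta\xi_t}=1$. By
stationarity,
\[
0=\E\bigl[e^{\theta(W_{t-1}-\xi_t)}-e^{\theta W_t}\bigr]
=e^{\theta c}\,\E(e^{\theta l_t}-1)-\E(1-e^{-\theta r_t}).
\]
By (\ref{A0}), the last two expectations are $\theta\lambda(1+O(\theta))$ and
$\theta(\lambda+\mu)(1+O(\theta))$. Therefore
\[
1+\mu/\lambda=e^{\theta(c+O(1))}=e^{\mu K'},\qquad
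K'=\frac{c+O(1)}{\ln2+\mu}=K_*+O(1).
\]
For $\mu=0$ we use the square in place of the exponential. This gives
$V=2c\lambda+\E l_t^2+\E r_t^2$, so $\lambda=1/K'$ with $K'=K_*+O(1)$. The
derivative of $\mu/(e^{\mu x}-1)$ in $x$ has absolute value
$\mu^2/(4\sinh^2(\mu x/2))\le x^{-2}$. So in both cases
\begin{equation}\label{A1}
\lambda=\Phi+O(K^{-2}).
\end{equation}
In particular, $\E l_t$ and $\E r_t$ are $O(1/K)$.

\medskip\noindent{\bf The time spent near the ends.}
Let $\eta\in\{1/4,1\}$. Put $f(y)=y+(e^{-\eta y}-1)/\eta$ for $y\ge0$, and
$f(y)=0$ for $y\le0$. This function is convex, and $0\le f'\le1$. For $y\ge0$,
the difference $f(y+v)-f(y)-f'(y)v$ is nonnegative for all $v$. For $v\ge1$ it
is at least $\frac\eta2e^{-\eta(y+1)}$. Taking for $v$ the centered part of
$\pm\xi_t$, we find a constant $\delta>0$ such that
\begin{equation}\label{test}
\E f(y\pm\xi_t)\ge f(y)-|\mu|+\delta e^{-\eta y},\qquad y\ge0 .
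\end{equation}
Also $f(W_t)\ge f(W_{t-1}-\xi_t)-l_t$. Stationarity now gives
$\delta\,\E e^{-\eta W_t}\le|\mu|+\lambda$. The same argument applies to $c-W$,
with $r_t$ in place of $l_t$. Hence
\begin{equation}\label{A2}
\E e^{-\eta X}\le C/K\qquad\text{for }X=W_t,\ c-W_t,\ W'_t,\ c-W'_t .
\end{equation}
Estimates (\ref{A1}) and (\ref{A2}) imply (\ref{quoted}).

\medskip\noindent{\bf The maximum of the free walk.}
Let $M_j=\max_{0\le i\le j}S_i$. Then $M_{j+1}$ has the law of $(M_j+\xi)_+$,
where $\xi$ is an independent step. We sum (\ref{test}) with $\eta=1$ over
$0\le j<h$. Using $M_j\le M_h$ and Doob's inequality, we get
\[
\delta h\,\E e^{-M_h}\le\E M_h+h|\mu|\le2\sqrt{Vh}+2h|\mu| .
\]
So for every $h\ge1$,
\begin{equation}\label{A3}
\E e^{-M_h}\le C\bigl(h^{-1/2}+K^{-1}\bigr).
\end{equation}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B}

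Let $T\ge K^2$, and let $c$, $\rho$ and $G$ be as in Section 3. Let
$\gamma_s,\gamma'_t$ ($0\le s,t\le T$) be a collection of random variables that
is independent of $\xi$. They may depend on each other. Suppose that each
exceeds $u\ge0$ with probability at most $e^{-u/2}$. We show that
\begin{equation}\label{B1}
\E\max_F\Bigl[G(F)+\sum_{(s,t]\in F}(\gamma_s+\gamma'_t)\Bigr]
\le T\bigl(\Phi+CK^{-2}\bigr),
\end{equation}
where $F$ runs over the families of disjoint nonempty intervals in $(0,T]$.

Within a family the left ends are distinct, and so are the right ends. For
$y\ge0$ we have $\E(\gamma_s-y)_+\le2e^{-y/2}$, and the same holds for
$\gamma'_t$. Call an interval {\em deep} if $S_s-S_t>c/2$.

Since $\rho\le2\ln K\le c/4$, an interval that is not deep contributes at most
$(\gamma_s-c/8)_++(\gamma'_t-c/8)_+$. The sum of these bounds over all possible
ends has mean at most $CTe^{-c/16}\le CT/K^2$.

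For the deep intervals we use both reflected walks. By (\ref{balance}) and its
analogue for $W'$,
\[
S_s-S_t\le W_t-W_s+\sum_{s<i\le t}l_i,\qquad
S_s-S_t\le W'_t-W'_s+\sum_{s<i\le t}l'_i .
\]
Averaging these two inequalities gives
\begin{align*}
S_s-S_t-c+\gamma_s+\gamma'_t\le{}&\sum_{s<i\le t}\frac{l_i+l'_i}2
+\Bigl(\gamma_s-\frac{W_s+W'_s}2\Bigr)_+\\
&+\Bigl(\gamma'_t-\frac{(c-W_t)+(c-W'_t)}2\Bigr)_+ .
\end{align*}
The variables $\gamma_s$, $W_s$ and $W'_s$ are independent. By (\ref{A2}), the
second term on the right has mean at most
$2\,\E e^{-W_s/4}\,\E e^{-W'_s/4}\le C/K^2$. The same holds for the third term.
All terms are nonnegative, so we may sum them over all indices, whatever $F$ is.
The mean of this sum is at most $T\lambda+CT/K^2$.

It remains to bound the sum of $\rho(t-s)$ over the deep intervals. Only lengths
below $K^2$ matter. Group the intervals by length, $q/2<t-s\le q$, where
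$q\le2K^2$ is a power of $2$. For each integer $i$, at most two intervals of $F$
in this group have $iq\le s<(i+1)q$. If one of them is deep, then
\[
\max_{0\le j\le2q}|S_{iq+j}-S_{iq}|>c/4 .
\]
This event has probability at most $Ce^{-K^2/(Cq)}$. When $2q|\mu|\le c/8$, that
follows from the Gaussian maximal inequality. Otherwise $q\ge K^2/C$, and the
bound is trivial. So the sum of $\rho$ over the deep intervals of any $F$ is
bounded by a single random variable, whose mean is at most
\[
C\sum_q\frac Tq\,\ln\frac{2K^2}q\;e^{-K^2/(Cq)}\le\frac{CT}{K^2}.
\]
Adding the three bounds and using (\ref{A1}) proves (\ref{B1}).

\end{document}
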